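\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Vc}{\mathcal V}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}^2}
\newcommand{\gr}{\operatorname{gr}}

\title{How many observations are needed to test\\ a Gaussian graphical model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether a Gaussian vector is a graphical model for a given graph $G$, against the alternative that an edge $e=ij$ is missing from $G$. Nothing is assumed on the degrees, the number of edges or the conditioning of the covariance. For every $G$ and $e$, we determine up to a universal factor the sample size at which this becomes possible. It is a rooted Colin de Verdi\`ere number $\nu_e$. With $n\le\nu_e$ observations, no test has uniform power above its level, however strong the edge. With $n\ge240(\nu_e+1)$, one test detects all sufficiently strong edges. The proof rests on a min--max theorem of Menger type for the Colin de Verdi\`ere number. We then find the minimax sample size at partial correlation $\rho$ for every graph excluding a fixed minor, for instance every planar graph. It is of order $\tau+\sqrt\kappa/\rho+1/\rho^2$, where $\kappa$ is the least size and $\tau$ the least treewidth of a small set separating $i$ from $j$. For arbitrary graphs the formula holds with its first term determined up to a fixed power.
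\end{abstract}

\section{Introduction}

Let $Z=(Z_a)_{a\in V}$ be a centred Gaussian vector with precision matrix $\Omega$. For a graph $G$ on $V$, let $\Sp(G)$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices, and let $\mathcal P(G)$ be the set of its positive definite elements. Fix a non-edge $e=ij$ and write $\rho_e(\Omega)=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ for the partial correlation. From $n$ independent copies of $Z$, we want to test
\begin{equation}\label{problem}
H_0:\ \Omega\in\mathcal P(G)\qquad\text{against}\qquad H_1(\rho):\ \Omega\in\mathcal P(G+e),\ |\rho_e(\Omega)|\ge\rho .
\end{equation}

Checking a graph supplied by an expert or by an algorithm was the motivation for the regression tests of Verzelen and Villers \cite{VV10,VV09}, whose guarantees hold for every covariance matrix. Those tests regress $Z_i$ on its $d$ neighbours and are left with $n-d$ effective observations. They cannot be run at a hub with more neighbours than observations. Is this a limitation of the method or of the problem? The answer depends on the graph, and we describe how.

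\subsection{Presentation of the main results}

A \emph{separator} is a set $S\subset V\setminus\{i,j\}$ that meets every path from $i$ to $j$. Integrating out the variables outside $S\cup\{i,j\}$ leaves a graph $F_S$ on $S$, called its torso. The classical approach needs $n$ to exceed the least size $\kappa$ of a separator. We show that the real obstruction is the complexity of $F_S$, measured by a variant $\nu$ of the Colin de Verdi\`ere number.

\begin{itemize}
\item \emph{The threshold, for every graph} (Theorem \ref{threshold}). Problem (\ref{problem}) is solvable for some $\rho<1$ once $n\ge240(\nu_e+1)$, and for no $\rho<1$ if $n\le\nu_e$. Here $\nu_e$ is a rooted version of $\nu$, defined in Section \ref{free}.
\item \emph{A min--max theorem} (Theorem \ref{minmax}). We have $\nu_e\le\min_S\nu(F_S)\le20\,\nu_e$. Thus one either finds an obstruction to all tests, or a separator on which a likelihood test works.
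\item \emph{Minimax sample sizes} (Theorem \ref{rates}). For each graph in a proper minor-closed class, the sample size needed at level $\rho$ is of order $\tau+\sqrt\kappa/\rho+1/\rho^2$, where $\tau$ is the least treewidth of the torso of a separator of size at most $3\kappa$. For arbitrary graphs, the first term lies between $\nu_e$ and $\nu_e^{10}$, up to constants.
\end{itemize}

These bounds do not involve the number of vertices or of parameters. Both outcomes occur among planar graphs with two hubs of degree $d$: some need about $\sqrt d$ observations at constant $\rho$, and others need more than $d$ at every $\rho$.

\subsection{Relation to earlier work}

Drton and Perlman \cite{DP} observed that one may condition on a smallest separator rather than on a neighbourhood. The graph tests of Le et al.\ \cite{Le} and of Zhai, Zhong and Wu \cite{ZZW} invert local sample covariances, so they need all degrees to be below $n$. The exchangeable sampler of Lin, Li, Tian and Huang \cite{LLTH} gives valid tests for any graph, but it leaves unchanged every variable whose degree is at least $n-1$. Its power is analysed for clique-star graphs whose clique is smaller than $n$. We know of no published characterization, graph by graph, of the sample size needed in (\ref{problem}).

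A related literature asks when the maximum likelihood estimator \emph{exists}; see Uhler \cite{Uh}, Gross and Sullivant \cite{GS}, and Forbes and Lauritzen \cite{FL}. That threshold is at most $4$ for planar graphs \cite{GS}, so it is very different from ours. The reason is that ill-conditioned models approximate models on other graphs. Grid minors were used in a similar spirit by Kelner, Koehler, Meka and Rohatgi \cite{KKMR} to construct hard designs for the preconditioned Lasso.

Our main tool, Theorem \ref{linkage}, is a linear-algebraic counterpart of the theorems on rooted clique and grid minors \cite{RS,MSW}. Its first step adapts an argument of Connelly, Gortler and Theran \cite{CGT} on conics at infinity. The deletion of an irrelevant vertex in Section \ref{prooftw} follows an idea of \cite{RS}.

\subsection{Organization of the paper}

Section 2 introduces the graph parameters and Section 3 the tests. Sections 4 and 5 state the results on thresholds and on rates. The upper bounds are proved in Sections 6 and 7, and the lower bounds in Section 8. The Appendix contains one elementary lemma.

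\section{Description of the approach}

\subsection{Connection with separator tests}

Let $U=V\setminus\{i,j\}$ and $F=G[U]$. Let $I,J\subset U$ be the neighbourhoods of $i$ and $j$. Write $\ell_F(A,B)$ for the largest number of vertex-disjoint paths between two sets $A$ and $B$ in $F$. Menger's theorem gives $\kappa=\ell_F(I,J)$.

For $S\subset U$, the \emph{torso} $F_S$ is the graph on $S$ in which two vertices are adjacent if some path of $F$ joins them with no interior vertex in $S$. Let $H_S$ be $F_S$ with $i$ and $j$ added and joined to all other vertices and to each other.

Suppose that $S$ is a separator and $\Omega\in\mathcal P(G+e)$. The precision matrix $\Omega^S$ of $Z_{S\cup\{i,j\}}$ is a Schur complement of $\Omega$. No component of $F-S$ meets both $I$ and $J$, so
\begin{equation}\label{marginal}
\Omega^S\in\mathcal P(H_S),\qquad \Omega^S_{ij}=\Omega_{ij},\qquad |\rho_e(\Omega^S)|\ge|\rho_e(\Omega)| .
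\end{equation}
The classical test ignores the zeros of $\Omega^S$. Ours use them.

\subsection{Free kernels}\label{free}

We identify symmetric matrices with quadratic forms. Let $\Lc$ be a linear space of such forms. A subspace $\X$ is a \emph{free kernel} of $\Lc$ if
\begin{itemize}
\item $\X=\ker M$ for some positive semidefinite $M\in\Lc$, and
\item every quadratic form on $\X$ is the restriction of an element of $\Lc$.
\end{itemize}
Let $\nu(\Lc)$ be the largest dimension of a free kernel. For a graph we take $\Lc=\Sp(F)$ and write $\nu(F)$. The second condition is then the strong Arnold property, and $\nu(F)$ is van der Holst's variant $\nu^=$ \cite{vdH03} of the parameter of Colin de Verdi\`ere \cite{CdV}.

Say that $\X\subset\R^U$ is \emph{injective on} $A\subset U$ if no non-zero vector of $\X$ vanishes on $A$. We define
\[
\nu_e=\max\{\dim\X:\ \X\text{ is a free kernel of }F,\text{ injective on }I\text{ and on }J\}.
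\]
Near $M$, the directions in $\X$ have very large variance and an unrestricted joint law. They behave like a hidden clique, and injectivity says that both $i$ and $j$ are adjacent to all of it. We also define
\[
\tau=\min\{\tw(F_S):\ S\text{ is a separator and }|S|\le3\kappa\},
\]
where $\tw$ is the treewidth, taken to be $0$ for the empty graph.

\subsection{Minimax sample size}

Fix $\alpha,\delta\in(0,1/20]$. A possibly randomized test \emph{solves} (\ref{problem}) if it rejects with probability at most $\alpha$ throughout $H_0$ and at least $1-\delta$ throughout $H_1(\rho)$. Let $n^*(G,e,\rho)$ be the least $n$ for which such a test exists.

\subsection{Notations and known facts}

The letters $c,C$ denote positive constants that depend at most on $\alpha$ and $\delta$. We write $x\odot y=xy^\top+yx^\top$, and $\Sym\X$ for the symmetric matrices with columns in $\X$. By duality, the kernel $\X$ of a positive semidefinite $M\in\Sp(F)$ is free exactly when no non-zero element of $\Sym\X$ vanishes on the diagonal and on the edges of $F$. For $D\subset U$, $\X_D$ is the set of vectors of $\X$ supported in $D$, and $\partial D$ is the set of vertices outside $D$ with a neighbour in $D$. Finally $\X|_A$ is the image of $\X$ under restriction to the coordinates in $A$.

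We use the following published results.
\begin{enumerate}
\item[(G1)] $\nu$ is minor-monotone and $\nu(F)\le\tw(F)+1$ \cite{vdH03,LV}.
\item[(G2)] A $k$-connected graph has $\nu\ge k$ \cite{LSS,vdH08}. For $k\ge1$, a graph of average degree at least $4k$ has a $(k+1)$-connected subgraph (Mader; see \cite[Theorem 1.4.3]{Di}).
\item[(G3)] The largest rank of $(K^{-1})_{A,B}$ over $K\in\mathcal P(F)$ is $\ell_F(A,B)$ \cite{STD}.
\item[(G4)] Call $W$ \emph{well-linked} if $\ell_F(A,B)=|A|$ for all $A,B\subset W$ of equal size. The largest size of a well-linked set is within universal factors of $\tw(F)+1$ \cite{HW}.
\item[(G5)] A graph with no $k\times k$ grid minor has treewidth $O(k^{10})$ \cite{CT}. If it also has no $K_h$ minor, its treewidth is $O_h(k)$ \cite{DH}.
\end{enumerate}

\section{The testing procedures}

\subsection{Description of the procedures}

Both procedures take a separator $S$ and estimate the $2\times2$ block $B$ of $\Omega^S$ indexed by $\{i,j\}$.

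\medskip\noindent
$P_1$: Let $\widehat B$ be this block of the maximum likelihood estimator in $\mathcal P(H_S)$, and let $\widehat\rho$ be its partial correlation. Reject when $(1+|\widehat\rho|)/(1-|\widehat\rho|)>\Lambda^2$.

\medskip\noindent
$P_2$: Complete $F_S$ to a chordal graph of the same treewidth. Order $S$ so that the earlier neighbours of each vertex form a clique. The \emph{parents} of $a\in S$ are these neighbours together with $i$ and $j$; let $d_a$ be their number. Regress $Z_a$ on its parents. Let $\widehat\beta_a\in\R^2$ be the coefficients of $(Z_i,Z_j)$, let $R_a$ be the residual sum of squares, and let $Q_a$ be the $\{i,j\}$ block of the inverse Gram matrix of the parents. With $W_0$ the Gram matrix of the columns $i$ and $j$, put
\begin{equation}\label{unbiased}
\widehat B=(n-3)W_0^{-1}+\sum_{a\in S}\Big(\frac{n-d_a-2}{R_a}\,\widehat\beta_a\widehat\beta_a^\top-Q_a\Big).
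\end{equation}
Reject when $\widehat B_{ii},\widehat B_{jj}>0$ and $|\widehat B_{ij}|>2\varepsilon(\widehat B_{ii}\widehat B_{jj})^{1/2}$, where $\varepsilon=C\sqrt{n+|S|}/n$. Formula (\ref{unbiased}) is a block of the usual unbiased estimator in a decomposable model \cite{La}.

\subsection{Power of the tests}

\begin{proposition}\label{P1}
If $n\ge12(\nu(F_S)+2)$, there are $\Lambda<\infty$ and $\rho<1$, depending only on $(H_S,n,\alpha,\delta)$, such that $P_1$ solves (\ref{problem}).
\end{proposition}

\begin{proposition}\label{P2}
If $n\ge C\big(\tw(F_S)+\sqrt{|S|}/\rho+1/\rho^2\big)$, then $P_2$ solves (\ref{problem}).
\end{proposition}

It remains to show that a good separator exists whenever the problem can be solved at all.

\section{The threshold for an arbitrary graph}

\begin{theorem}\label{threshold}
Let $G$ be any graph and $e$ any non-edge.
\begin{enumerate}
\item[(a)] If $n\le\nu_e$, then for every $\rho<1$ and every test of level $\alpha$, the infimum of the power over $H_1(\rho)$ is at most $\alpha$.
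\item[(b)] If $n\ge240(\nu_e+1)$, there is $\rho<1$ for which some test solves (\ref{problem}).
\end{enumerate}
\end{theorem}

Applying (b) to every non-edge with a Bonferroni correction, we see that $1+\max_e\nu_e$ is, up to the same factor, the threshold for testing $G$ against a missing edge of unknown location. Part (b) follows from Proposition \ref{P1} and the next result.

\begin{theorem}\label{minmax}
We have $\nu_e\le\min_S\nu(F_S)\le20\,\nu_e$, where $S$ ranges over the separators.
\end{theorem}

The difficulty is that a large free kernel may vanish on $I$ even when many disjoint paths join $I$ to its support. One cannot reserve these paths, since the kernel may need all their vertices. The following theorem shows that a perturbation does the work of rerouting. For a free kernel $\X$ of $F$ and $A\subset U$, put
\[
\lambda(A)=\min\{|\partial D|:\ D\cap A=\emptyset,\ \X_D\ne0\},\qquad\min\emptyset=\infty .
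\]
This is the size of a smallest cut between $A$ and $\X$.

\begin{theorem}\label{linkage}
Let $\X$ be a free kernel of a graph $F$, with $\dim\X\ge9k$. Then $F$ has a free kernel $\Y$ of dimension $k$ such that, for all vertex sets $A$,
\[
\dim\Y|_A\ge\min\{k,\lambda(A)\}.
\]
\end{theorem}

\section{Rates of testing}

\begin{theorem}\label{rates}
For every graph $G$, every non-edge $e$ and every $\rho\in(0,1/9]$,
\begin{equation}\label{two}
c\Big(\nu_e+\frac{\sqrt\kappa}{\rho}+\frac1{\rho^2}\Big)\le n^*(G,e,\rho)\le C\Big(\tau+\frac{\sqrt\kappa}{\rho}+\frac1{\rho^2}\Big).
\end{equation}
Moreover $\nu_e-1\le\tau\le C\nu_e^{10}$. If $G$ has no $K_h$ minor, then $\tau\le C_h\nu_e$, and therefore, up to factors depending only on $(h,\alpha,\delta)$,
\[
n^*(G,e,\rho)\asymp\tau+\frac{\sqrt\kappa}{\rho}+\frac1{\rho^2}.
\]
\end{theorem}

\subsection{Examples}\label{examples}

\emph{Two hubs.} If $i$ and $j$ share $d$ mutually non-adjacent neighbours, then $\tau=0$ and $n^*\asymp\sqrt d/\rho+1/\rho^2$. Now add a clique of any size, joined entirely to $i$ and by one edge to $j$. Then $\nu(G)$ and the number of parameters are arbitrarily large. But $F_J$ has no edge, so the order of $n^*$ is unchanged.

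\medskip\noindent
\emph{A planar graph that needs as many observations as its degree.} Let $\mathbb T_k$ be the triangular grid whose vertices are the monomials of degree $k-1$ in $u,v,w$. Its edges are those of the triangles $\{mu,mv,mw\}$, where $m$ has degree $k-2$. Take $M(x)=\sum_m(x_{mu}+x_{mv}+x_{mw})^2$.

The kernel $\X$ is dual to the $k$-dimensional space of forms of degree $k-1$ modulo $u+v+w$. The monomials on any one side of the grid are a basis of that space, so $\X$ is injective on each side. The tensor squares of the monomials are the monomials of degree $k-1$ in $u\otimes u$, $v\otimes v$, $w\otimes w$. These span the symmetric square, by the fundamental theorem on symmetric polynomials in two variables. So diagonal matrices already give every form on $\X$, and $\X$ is free.

Join $i$ to one side and $j$ to another. Then $G+e$ is planar and $\nu_e=\kappa=k$. No test is useful with $k$ observations, although the maximum likelihood estimator exists with four. Since $\mathbb T_k$ is a minor of the $2k\times2k$ grid, (G1) also gives
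\begin{equation}\label{grid}
\nu(2k\times2k\text{ grid})\ge k ,
\end{equation}
a bound that goes back to \cite{CdV}.

\subsection{What is left open}

The value of $\rho$ in Theorem \ref{threshold}(b) comes from a compactness argument. It depends on the graph and is not explicit. For general graphs, (\ref{two}) is not tight when $\tau$ dominates the other terms, and we do not know whether $\tau$ can be replaced by $\nu_e$ there. We do not address the cost of finding the best separator.

\section{Proofs of Propositions \ref{P1} and \ref{P2}}

We shall use the following facts, proved in the Appendix.

\begin{lemma}\label{basic}
Let $\X=\ker M$ be a free kernel of $\Lc$.
\begin{enumerate}
\item[(a)] The elements of $\Lc$ near $M$ with corank $\dim\X$ form a manifold. Its tangent space at $M$ consists of the $\Delta\in\Lc$ whose restriction to $\X$ is zero. Its elements are positive semidefinite, and their kernels are free.
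\item[(b)] Every subspace of $\X$ is a limit of free kernels of the same dimension.
\item[(c)] Every space close to $\Lc$ in the Grassmannian has a free kernel of dimension $\dim\X$.
\end{enumerate}
If $\Lc=\Sp(F)$, the following also hold.
\begin{enumerate}
\item[(d)] $\X_D$ is a free kernel of every induced subgraph containing $D$. Free kernels of induced subgraphs are free kernels of $F$. Deleting a vertex lowers $\nu$ by at most one.
\item[(e)] If $\X_D\ne0$, then $\X_D$ has codimension at most $|\partial D|$ in $\X$.
\item[(f)] If $\X$ is injective on $S$, then $\X|_S$ is a free kernel of $F_S$.
\end{enumerate}
\end{lemma}

\subsection{Injectivity on all limits of a model}

Fix $w\ge1$. Let $\Cc$ be the class of spaces of forms, on any $\R^q$, that are spanned by rank-one forms, contain a positive definite form, and have $\nu\le w$. Let $\overline\Cc$ consist of those limits of members of $\Cc$, in the Grassmannians, that contain a positive definite form. Both classes are invariant under congruence. By Lemma \ref{basic}(c), $\nu\le w$ on $\overline\Cc$.

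Let $\Lc\in\overline\Cc$, and let $M\in\Lc$ be positive semidefinite with range $R$ and kernel $N$. Apply to $\Lc$ the congruence $\operatorname{diag}(M_{RR}^{-1/2},t^{-1}I_N)$ and let $t\to0$. The limit $\gr\Lc$ is a direct sum of three blocks:
\begin{itemize}
\item an $RR$ block, which contains the identity $I_R$;
\item an $RN$ block, equal to $\{M_{RR}^{-1/2}\Delta_{RN}:\Delta\in\Lc,\ \Delta_{NN}=0\}$;
\item an $NN$ block, equal to the space $\Lc|_N$ of restrictions to $N$.
\end{itemize}
Hence $\gr\Lc\in\overline\Cc$. Adding $I_R$ shows that a free kernel of $\Lc|_N$ is a free kernel of $\gr\Lc$. So $\Lc\in\Cc$ implies $\Lc|_N\in\Cc$.

We also claim that
\begin{equation}\label{dim}
\dim\Lc<3wq\qquad\text{for }\Lc\in\overline\Cc .
\end{equation}
It suffices to treat $\Lc\in\Cc$. Such a space contains the squares of $q$ independent linear forms. After a congruence it therefore contains all diagonal matrices. Apply the congruences $\operatorname{diag}(t^{c_1},\dots,t^{c_q})$, where the sums $c_a+c_b$, $a\le b$, are distinct. The limit as $t\to0$ is $\Sp(\Gamma)$ for a graph $\Gamma$ with $\nu(\Gamma)\le w$. By (G1) and (G2), $\Gamma$ has fewer than $2wq$ edges, and (\ref{dim}) follows.

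\begin{lemma}\label{inj}
Let $\Lc\in\overline\Cc$ and $n=12w$. For almost every $X\in\R^{n\times q}$, the map $A\mapsto XA$ is injective on $\Lc$.
\end{lemma}

\begin{proof}
Call $\Lc$ \emph{bad} if the conclusion fails. Then the map is injective for no $X$. We argue by induction on $q$, the case $q\le n$ being clear.

Let $\pi$ be the natural map from symmetric matrices onto the dual $\Lc^*$. Let $\mathcal K$ be the image of the positive semidefinite cone. It is a closed convex cone with non-empty interior, and it contains no line, because $\Lc$ contains a positive definite form. Let $\Vc$ be the complex Zariski closure of $\{\pi(X^\top X)\}$, an irreducible variety. The image of the differential of $X\mapsto\pi(X^\top X)$ has annihilator $\{A\in\Lc:XA=0\}$. Thus $\Lc$ is bad exactly when $\Vc$ is a proper subvariety.

\medskip\noindent
\textbf{Step 1: $\partial\mathcal K\subset\Vc$.} Take $\Lc_t\in\Cc$ tending to $\Lc$, and identify their duals with $\Lc^*$ so that $\pi_t\to\pi$. Every point of $\mathcal K$ is a limit of points of $\mathcal K_t$. Every point outside $\mathcal K$ is separated from it by a positive definite form, so it is eventually outside $\mathcal K_t$. Hence any $y\in\partial\mathcal K$ is a limit of points $\pi_t(Y_t)\in\partial\mathcal K_t$, where the $Y_t$ are positive semidefinite and bounded.

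A supporting hyperplane gives a non-zero positive semidefinite $M_t\in\Lc_t$ with $M_tY_t=0$. Pass to a subsequence along which $N_t=\ker M_t$ tends to some $N$, the matrices $Y_t$ tend to some $Y\in\Sym N$, and the spaces $\Lc_t|_{N_t}\in\Cc$ converge. Their limit contains $\Lc|_N$ and lies in $\overline\Cc$. Since $\dim N<q$, it is not bad, and so $A\mapsto XA$ is generically injective on $\Lc|_N$. The points $\pi(X^\top X)$ with the rows of $X$ in $N$ are therefore Zariski dense in $\pi(\Sym N)$. This space contains $y=\pi(Y)$.

\medskip\noindent
\textbf{Step 2: normals.} Suppose that $\Lc$ is bad. By Step 1, $\Vc$ is a hypersurface $\{f=0\}$, with $f$ real and irreducible. A proper subvariety of $\Vc$ meets $\partial\mathcal K$ in a nowhere dense subset. At a point of $\partial\mathcal K$ that is smooth on $\Vc$, the form $\pm\nabla f$ supports $\mathcal K$, so it is positive semidefinite. For generic complex $X$, the solutions of $XA=0$ form the line spanned by $M(X)=\nabla f(\pi(X^\top X))$.

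Let $\mathcal N$ be the Zariski closure of the union of these lines. Choose $y=\pi(X^\top X)\in\partial\mathcal K$, with $X$ complex, such that $M=\pm M(X)$ is positive semidefinite and is a smooth point of $\mathcal N$ of maximal rank $r\ge1$. Let $R$ and $N$ be its range and kernel. Let $\mathcal E$ be the space of matrices $E=M_{RR}^{-1/2}\Delta_{RN}$, where $\Delta$ is a real tangent vector to $\mathcal N$ at $M$.

Along a curve $M+t\Delta+t^2\Delta'+\cdots$ in $\mathcal N$, the Schur complement on $N$ vanishes. So $\Delta_{NN}=0$ and $E^\top E=\Delta'_{NN}\in\Lc|_N$. The rows of $X$ lie in the complexification of $N$. Differentiating $M(X)X^\top=0$ in an arbitrary direction $\dot X$ gives $\Delta X^\top=-M\dot X^\top$ for a complex tangent vector $\Delta$. Hence $E\mapsto EX^\top$ maps the complexification of $\mathcal E$ onto the $r\times n$ matrices.

Let $\Fc$ be the space of $r\times q$ matrices $\Phi=(sI_R\ \ E)$ with $s\in\R$ and $E\in\mathcal E$. We have shown that
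\begin{enumerate}
\item[(i)] $\Phi^\top\Phi\in\gr\Lc$ for all $\Phi\in\Fc$;
\item[(ii)] for generic real $X$, the map $\Phi\mapsto\Phi X^\top$ from $\Fc$ to $\R^{r\times n}$ is onto, and $\dim\Fc>rn$.
\end{enumerate}

\noindent
\textbf{Step 3: the matrices in $\Fc$ have no common null vector.} By (i) and (ii), $\gr\Lc$ is bad. So Steps 1 and 2 apply to it, and its generic normals have the form $\Phi^\top\Phi$. Suppose that $\Phi z=0$ for all $\Phi\in\Fc$. Then $\pi(zz^\top)$ is annihilated by supporting functionals at a dense set of boundary points of the cone $\mathcal K$ of $\gr\Lc$. These functionals cut out the cone, so it contains $\pm\pi(zz^\top)$. This forces $z=0$.

\medskip\noindent
\textbf{Step 4: counting.} Split a generic $X$ into halves $X_1,X_2$ of $6w$ rows. Let $\Fc_l=\{\Phi\in\Fc:\Phi X_l^\top=0\}$, and let $\mathcal W_l$ be the span of the rows of its elements. By (ii), $\Fc_1+\Fc_2=\Fc$. By Step 3, $\mathcal W_1+\mathcal W_2=\R^q$. Say $\dim\mathcal W_1\ge q/2$. For $\Phi\in\Fc_1$ and $\Psi\in\Fc$,
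\[
X_1(\Psi^\top\Phi+\Phi^\top\Psi)=(\Psi X_1^\top)^\top\Phi ,
\]
and $\Psi X_1^\top$ is arbitrary by (ii). So $X_1\gr\Lc$ contains every matrix with $6w$ rows in $\mathcal W_1$. Thus $\dim\gr\Lc\ge3wq$, which contradicts (\ref{dim}).
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

Let $w=\nu(F_S)+2$. By Lemma \ref{basic}(d), $\nu(H_S)\le w$. For $K\in\mathcal P(H_S)$, the space $K^{-1/2}\Sp(H_S)K^{-1/2}$ lies in $\Cc$ and contains the identity. The closure of this family is a compact subset of $\overline\Cc$. Put
\[
m(\Lc,X)=\min\{\|XA\|_F:\ A\in\Lc,\ \|A\|_F=1\}.
\]
This function is continuous. For a standard Gaussian $X$ it is almost surely positive at each $\Lc$, by Lemma \ref{inj}. By compactness, $\sup_\Lc\mathbb P(m(\Lc,X)\le\eta)\to0$ as $\eta\to0$.

Take $K=\Omega^S$ and let $X$ be the data multiplied by $K^{1/2}$. If $\widehat K$ is the maximum likelihood estimator, then $A=K^{-1/2}\widehat KK^{-1/2}$ minimizes $\operatorname{tr}(XAX^\top)-n\log\det A$ over the positive definite elements of $\Lc$. For such $A$,
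\[
\operatorname{tr}(XAX^\top)\ge\|XA\|_F^2/\|A\|_F\ge m^2\|A\|_F .
\]
Comparing with the value $\|X\|_F^2$ at the identity bounds the eigenvalues of the minimizer from above and below. So there is $\Lambda$, independent of $K$, such that $\Lambda^{-1}K\preceq\widehat K\preceq\Lambda K$ with probability at least $1-\min(\alpha,\delta)$.

For a positive definite $2\times2$ form $B$ with partial correlation $\rho$,
\[
\frac{1+|\rho|}{1-|\rho|}=\max_{x\ne0}\frac{B(x_1,x_2)}{B(x_1,-x_2)}.
\]
This ratio is thus estimated within a factor $\Lambda^2$. By (\ref{marginal}), the test solves (\ref{problem}) as soon as $(1+\rho)/(1-\rho)>\Lambda^4$. \qed

\subsection{Proof of Proposition \ref{P2}}

The law of $Z_{S\cup\{i,j\}}$ factorizes into the law of $(Z_i,Z_j)$ and the regressions on the parents. Let $B_0$ be the precision matrix of $(Z_i,Z_j)$, and let $\beta_a$ and $\sigma_a^2$ be the true coefficients and residual variances. Then $B=B_0+\sum_a\beta_a\beta_a^\top/\sigma_a^2$.

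Fix $x\in\R^2$, and put $b_a=x^\top\beta_a/\sigma_a$ and $g_a=Q_a(x)$. Given the earlier columns, $x^\top\widehat\beta_a/\sigma_a$ has law $N(b_a,g_a)$ and is independent of $R_a/\sigma_a^2\sim\chi^2_{n-d_a}$. We have $d_a\le\tw(F_S)+2\le n/2$. So term $a$ of $\widehat B(x)$ has conditional mean $b_a^2$ and conditional variance at most $C(b_a^4/n+b_a^2g_a+g_a^2)$.

By the inverse Wishart law, $g_a$ is distributed as $h_a/\chi^2_{n-d_a+1}$, where $h_a$ is the value at $x$ of the $\{i,j\}$ block of the precision matrix of the parents. Marginalization decreases this block, so $h_a\le B(x)$. Likewise, the first term of $\widehat B(x)$ has mean $B_0(x)$ and variance at most $CB(x)^2/n$. The centred terms are martingale differences, and $\sum_ab_a^2\le B(x)$. Hence
\[
\mathbb E\big(\widehat B(x)-B(x)\big)^2\le CB(x)^2\,\frac{n+|S|}{n^2}.
\]
By polarization and Chebyshev's inequality, with probability at least $1-\min(\alpha,\delta)$ we have $|\widehat B_{ab}-B_{ab}|\le\varepsilon\sqrt{B_{aa}B_{bb}}$ for $a,b\in\{i,j\}$. The assumption on $n$ gives $4\varepsilon\le\rho$, and (\ref{marginal}) concludes the proof. \qed

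\section{Proofs of Theorems \ref{linkage} and \ref{minmax}, and of the bounds on $\tau$}

\subsection{Proof of Theorem \ref{linkage}}

Let $\X=\ker M$ and $r=\dim\X$. For a vector $x$ and a symmetric matrix $B$, consider the equations
\begin{equation}\label{conic}
x_b^2B_{aa}-2x_ax_bB_{ab}+x_a^2B_{bb}=0\qquad\text{for all edges }ab .
\end{equation}
Every $B=x\odot y$ satisfies them. Say that a subspace $\Y$ has property $(\star)$ if, for every non-zero $x\in\Y$, the only solutions in $\Sym\Y$ are the matrices $x\odot u$ with $u\in\Y$. This says that a linear map has its largest possible rank for all unit vectors $x\in\Y$. So it is an open condition on $\Y$.

\medskip\noindent
\textbf{Step 1: solutions inside the support.} Let $x\in\X$ have support $D\ne\emptyset$, and let $B\in\Sym\X_D$ satisfy (\ref{conic}). We show that $B\in x\odot\X_D$.

Put $y_a=B_{aa}/(2x_a)$ on $D$ and $y_a=0$ elsewhere. Then $B'=B-x\odot y$ vanishes on the diagonal and on the edges. Since $MB=0$ and $Mx=0$, we get $0=(MB')_{aa}=-(My)_ax_a$ for all $a$. Thus $y^\top My=0$, so $y\in\X_D$. Now $B'\in\Sym\X$, and freeness gives $B'=0$.

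\medskip\noindent
\textbf{Step 2: a generic $k$-dimensional subspace $\X'\subset\X$ has $(\star)$.} A generic $\X'$ meets $\X_D$ non-trivially only if $\X_D$ has codimension less than $k$ in $\X$. So we need only consider vectors $x$ whose support $D$ has this property. Fix such an $x$ and an integer $1\le t<k$.

The equations (\ref{conic}) are well defined on $\Sym(\X/x)$. Consider the complex cone of tuples $(y_1,\dots,y_t)$ in $\X/x$ for which $\sum_ly_ly_l^\top$ solves them. Requiring all $y_l$ to lie in $\X_D/x$ imposes at most $tk$ linear conditions, and by Step 1 it forces $\sum_ly_ly_l^\top=0$. This last equation says that the rows of the matrix $(y_1\cdots y_t)$ lie in an isotropic subspace of $\mathbb C^t$. Such a subspace has dimension at most $t/2$, so these tuples form a set of dimension at most $rt/2+t^2$. Every component of our cone contains $0$. By the affine dimension theorem, the cone has dimension at most $t(r/2+2k)$.

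If $\X'$ violates $(\star)$ at $x$, then $\Sym(\X'/x)$ contains a real solution $\sum_{l\le t}\pm y_ly_l^\top$ of some rank $1\le t<k$. The signs can be absorbed by factors $\sqrt{-1}$. As $x$ varies, the spaces $\operatorname{span}(x,y_1,\dots,y_t)$ therefore form a semialgebraic family of dimension at most $r+t(r/2+2k)$. Containing a given one is a condition of codimension $(t+1)(r-k)$ on $\X'$. Since $r\ge9k$,
\[
r+t(r/2+2k)<(t+1)(r-k).
\]
So a generic $\X'$ contains none of them.

\medskip\noindent
\textbf{Step 3: choice of $\Y$.} Take an open neighbourhood of $\X'$ in which every subspace $\Y$ has $(\star)$, and in which $\Y_D\ne0$ implies $\X'_D\ne0$ for each of the finitely many sets $D$. It contains free kernels, by Lemma \ref{basic}(b). Among these, choose $\Y=\ker K$ maximizing $\sum_A\dim\Y|_A$. Each of these dimensions is lower semicontinuous. So each is constant near $K$ on the manifold of Lemma \ref{basic}(a).

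Suppose that $s=\dim\Y|_A<k$. Let $x$ be a generic vector of $\Y$ vanishing on $A$, let $D$ be its support, and let $O=U\setminus D$. Then $A\subset O$ and $\dim\Y|_O=s$. Also $\X_D\ne0$. It remains to prove that $|\partial D|\le s$.

Let $K(t)$ be a curve in the manifold, with $K(0)=K$ and $K'(0)=\Delta$. Because the rank on $O$ is constant, $x$ extends to a smooth family $x(t)\in\ker K(t)$ supported in $D$. Thus $\Delta x+Kx'(0)=0$. For every $y$ such that $Ky$ vanishes on $D$, we obtain $y^\top\Delta x=0$.

This holds for every $\Delta\in\Sp(F)$ whose restriction to $\Y$ is zero. By duality, $x\odot y$ agrees on the diagonal and on the edges with some $B\in\Sym\Y$. This $B$ satisfies (\ref{conic}), so $B=x\odot u$ with $u\in\Y$, by $(\star)$. Hence $x\odot(y-u)$ vanishes on the diagonal and on the edges. The diagonal gives $y=u$ on $D$. The edges leaving $D$ then give $y=u$ on $\partial D$.

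Finally, the values of $y$ on $O$ can be prescribed freely. Indeed $K$ is positive semidefinite, so the range of $K_{DO}$ lies in that of $K_{DD}$. Therefore $\Y|_{\partial D}=\R^{\partial D}$, and $|\partial D|\le\dim\Y|_O=s$. \qed

\subsection{Replacing part of a graph by a clique}

\begin{lemma}\label{emulate}
Let $D$ and $T\supset\partial D$ be disjoint subsets of $U$. Let $F'$ be $F-D$ with $T$ made into a clique. Let $T'\subset D$ be either empty or matched with $T$ by a bijection $a\mapsto a'$. Suppose that $F[D\cup T]$ has a free kernel that restricts bijectively onto $\R^{T\cup T'}$. Then:
\begin{enumerate}
\item[(a)] every free kernel of $F'$ extends, with the same dimension, to a free kernel of $F$ on which $x_{a'}=x_a$;
\item[(b)] $\ell_{F'}(A,B)\le\ell_F(A,B)$ for $A,B\subset U\setminus D$, and if $T'\ne\emptyset$, then $\ell_{F'}(A,B\cup T)\le\ell_F(A,B\cup T')$.
\end{enumerate}
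\end{lemma}

\begin{proof}
Consider the Schur complement on $T\cup T'$, defined on the matrices of $\Sp(F[D\cup T])$ that are positive definite on $D\setminus T'$. At the matrix defining the given kernel, this map vanishes and is a submersion. It is also homogeneous of degree one. So it takes every value, and does so at a point where it is a submersion.

Given $K'\in\Sp(F')$, choose such a point $K_1$ with Schur complement $K'_{TT}(x)+\sum_{a'\in T'}(x_{a'}-x_a)^2$. Let $K\in\Sp(F)$ be $K'$ with its $TT$ block erased, plus $K_1$. Then $K_{DD}$ is positive definite, and the Schur complement of $K$ on $U\setminus D$ is $K'$.

If $K'$ is positive semidefinite, so is $K$, and $\ker K$ extends $\ker K'$ with $x_{a'}=x_a$. By the submersion property, $\Sp(F[D\cup T])$ supplies every form in $x_T$ on this kernel. So freeness is preserved, which proves (a).

If $K'$ is positive definite, then $N(0,K'^{-1})$ is a marginal of $N(0,K^{-1})$. Under the latter law, $Z_{a'}$ is $Z_a$ plus independent noise. Now (b) follows from (G3).
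\end{proof}

\begin{proposition}\label{reduce}
Suppose that $w=\nu_e\ge1$. There are a graph $F^*$ on a set $U^*\subset U$ and subsets $I^*,J^*$ of $U^*$ such that:
\begin{enumerate}
\item $\nu(F^*)<20w$;
\item every $S\subset U^*$ that meets all $I^*$--$J^*$ paths of $F^*$ is a separator, and $F_S\subset F^*_S$;
\item $\ell_{F^*}(I^*,J^*)\le\kappa$, and $\ell_{F^*}(A,B)\le\ell_F(A,B)$ for all $A,B\subset U^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a triple $(F,I,J)$ in which no free kernel of dimension above $w$ is injective on both $I$ and $J$. Suppose that $F$ has a free kernel $\X$ of dimension at least $20w$. We construct a triple $(F',I',J')$ on fewer vertices, with the same property, that satisfies 2 and 3 relative to $(F,I,J)$. Iterating proves the proposition.

By Theorem \ref{linkage} with $k=w+1$, one of $\lambda(I)$, $\lambda(J)$ is at most $w$. Say $\lambda(I)\le w$.

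\emph{Case 1: $\lambda(I\cup J)\le2w$.} Let $D$ attain this minimum, and put $T=\partial D$. By Lemma \ref{basic}(d,e), $\X_D$ is a free kernel of $F[D\cup T]$ of dimension at least $18w$. In this graph, minimality gives $\lambda(T)\ge|T|$. Theorem \ref{linkage} with $k=|T|$ yields the hypothesis of Lemma \ref{emulate}, with $T'=\emptyset$. Put $I'=I$ and $J'=J$.

\emph{Case 2: $\lambda(I\cup J)>2w$.} Let $D$ attain $\lambda(I)$, and put $T=\partial D$. Again $\X_D$ is a free kernel of $F[D\cup T]$ of dimension at least $18w$. In this graph,
\[
\lambda(T)\ge|T|,\qquad\lambda\big(T\cup(J\cap D)\big)>2w\ge2|T| .
\]
Theorem \ref{linkage} with $k=2|T|$ gives a free kernel of rank $|T|$ on $T$ and of rank $2|T|$ on $T\cup(J\cap D)$. So the hypothesis of Lemma \ref{emulate} holds for some $T'\subset J\cap D$ with $|T'|=|T|$. Put $I'=I$ and $J'=(J\setminus D)\cup T$.

In both cases take $F'$ as in Lemma \ref{emulate}. By part (a) of that lemma, a free kernel of $F'$ that is injective on $I'$ and $J'$ extends to one of $F$ that is injective on $I$ and $J$. Part (b) gives 3. For 2, replace each excursion of a path through $D$ by an edge of the clique $T$. A path that ends in $J\cap D$ is stopped at its last vertex in $T$.
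\end{proof}

\begin{proof}[Proof of Theorem \ref{minmax}]
Let $\X$ attain $\nu_e$ and let $S$ be a separator. If $x\in\X$ vanishes on $S$, its restriction to each component of $F-S$ lies in $\X$, by positive semidefiniteness. Each component misses $I$ or $J$, so $x=0$. Lemma \ref{basic}(f) now gives $\nu_e\le\nu(F_S)$.

If $\nu_e\ge1$, take $S=U^*$ in Proposition \ref{reduce}. If $\nu_e=0$, there is no $I$--$J$ path, because the indicator of such a path would span a free kernel. Then $S=\emptyset$ is a separator.
\end{proof}

\subsection{The bounds on $\tau$}\label{prooftw}

Theorem \ref{minmax} and (G1) give $\nu_e\le\tau+1$. If $\nu_e=0$, then $\tau=0$. So let $w=\nu_e\ge1$ and $k=20w$, and take $F^*$ from Proposition \ref{reduce}. The added cliques may create new minors, so we cannot apply (G5) to $F^*$ directly.

\medskip\noindent
\textbf{The treewidth of $F^*$.} Let $W$ be a largest well-linked set of $F^*$. It is well-linked in $F$. Let $F_0$ be a minimal induced subgraph of $F$ in which it is well-linked. We claim that $\nu(F_0)<10k$.

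Suppose that $F_0$ has a free kernel $\X$ of dimension at least $10k$. No free kernel of $F_0$ of dimension $k$ is injective on $W$. Otherwise Lemma \ref{basic}(d,f) would give $\nu(F^*)\ge k$. By Theorem \ref{linkage}, $t=\lambda(W)<k$. Let $D$ be inclusion-minimal among the sets attaining $\lambda(W)$, let $T=\partial D$, and pick $a\in D$.

The space $\X_{D-a}$ is a free kernel of $F_0[D\cup T]-a$ of dimension at least $9k$. Every $D'\subset D-a$ with $\X_{D'}\ne0$ has at least $t+1$ neighbours in $F_0$, hence at least $t$ in $F_0-a$. So $\lambda(T)\ge t$ in $F_0[D\cup T]-a$. By Theorem \ref{linkage}, Lemma \ref{emulate} applies to the part $D-a$ of $F_0-a$.

Now $W$ is well-linked in $F_0-D$ with $T$ made into a clique. By Lemma \ref{emulate}(b) it is well-linked in $F_0-a$. This contradicts minimality and proves the claim.

By (\ref{grid}) and (G1), $F_0$ has no grid minor of side $20k$. By (G5), $\tw(F_0)\le Cw^{10}$, and $\tw(F_0)\le C_hw$ if $G$ has no $K_h$ minor. By (G4), the same bounds hold for $|W|$ and for $b=\tw(F^*)+1$.

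\medskip\noindent
\textbf{Shrinking the separator.} By Menger's theorem, some set $S_0$ of size at most $\kappa$ meets all $I^*$--$J^*$ paths of $F^*$. Root a tree decomposition of $F^*$ with bags of size at most $b$. Repeatedly mark a lowest node whose remaining subtree contains more than $b$ vertices of $S_0$ not counted before, and discard that subtree. At most $\kappa/b$ nodes are marked. Also mark their least common ancestors, which at most doubles this number.

Let $S$ be the union of $S_0$ and the marked bags, so that $|S|\le3\kappa$. Each component of unmarked nodes is adjacent to at most two marked nodes. It contains at most $b$ vertices of $S$ outside their bags. Replace the component by a single bag holding those vertices and the adjacent marked bags. This gives a tree decomposition of $F^*_S$ with bags of size at most $3b$. By Proposition \ref{reduce}, $\tau<3b$. \qed

\medskip
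Theorem \ref{threshold}(b) follows from Theorem \ref{minmax} and Proposition \ref{P1}. The upper bound in (\ref{two}) follows from Proposition \ref{P2}.

\section{Proofs of the lower bounds in Theorems \ref{threshold} and \ref{rates}}

\textbf{A limit experiment.} Let $M\in\Sp(F)$ be positive semidefinite with kernel $\X$. Extend it by zero to $V$, so that its kernel becomes $\X^+=\X\oplus\R^{\{i,j\}}$. Let $\Delta\in\Sp(G+e)$ be positive definite on $\X^+$. In the coordinates $z=t^{-1/2}\xi+\zeta$, with $\xi\in\X^+$ and $\zeta\perp\X^+$,
\[
(M+t\Delta)(z)\longrightarrow\Delta(\xi)+M(\zeta)\qquad(t\to0).
\]
So $M+t\Delta\in\mathcal P(G+e)$ for small $t$, and its partial correlation at $e$ is that of $\Delta$. The densities in these coordinates converge in $L^1$, and the change of coordinates does not depend on $\Delta$.

Given a test for (\ref{problem}), write it in these coordinates, take a weak-$*$ limit point, and integrate out $\zeta$. We obtain a test with the same level and the same guaranteed power for the model whose precision matrices are the positive definite restrictions to $\X^+$ of elements of $\Sp(G+e)$. It therefore suffices to prove lower bounds in such restricted models.

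\begin{proof}[Proof of Theorem \ref{threshold}(a)]
Let $\X$ attain $\nu_e$. Freeness supplies all forms on $\X$. Injectivity on $I$ and on $J$ supplies all cross terms with $z_i$ and with $z_j$. So the restricted model is the complete graph on $i$, $j$ and $\nu_e\ge n$ further variables.

Let these further variables be independent and standard, and let $\xi$ be the vector of the first $n$ of them. Put $Z_i=\beta^\top\xi+\epsilon_i$ and $Z_j=\gamma^\top\xi+\epsilon_j$. The errors are standard, with correlation $0$ under the null and $\rho$ under the alternative. Draw $\beta$ and $\gamma$ independently from $N(0,s^2I_n)$.

The $n\times n$ data matrix $\Xi$ of $\xi$ is almost surely invertible. Given $\Xi$, the columns $i$ and $j$ are centred Gaussian. Their covariance is $s^2I_2\otimes\Xi\Xi^\top$ plus a fixed matrix, and only this fixed matrix depends on the hypothesis. So the total variation distance between the two mixtures tends to $0$ as $s\to\infty$.
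\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{two})]
The term $\nu_e$ has just been treated. For the other two terms we use the second moment method, as in \cite{VV10}. Let $L$ be the likelihood ratio of a mixture of alternatives with respect to one null distribution. The worst-case power is at most $(\alpha\,\mathbb E_0L^2)^{1/2}$. So solving (\ref{problem}) requires $\mathbb E_0L^2\ge5$.

First let all variables be independent and standard, except that $Z_i$ and $Z_j$ have correlation $\rho$ under the alternative. Then $\mathbb E_0L^2=(1-\rho^2)^{-n}$, which gives $n\ge c/\rho^2$.

Next, let $\kappa\ge1$. Take for $M$ the sum of the Laplacians of $\kappa$ disjoint $I$--$J$ paths and of the identity on the remaining vertices. The restricted model contains the graph in which $i$ and $j$ have $\kappa$ common neighbours $\xi_1,\dots,\xi_\kappa$. Under the null, take all variables independent and standard. Under the alternative, put
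\[
\xi_l=\sqrt{a/\kappa}\;\omega_l\,(Z_i+Z_j)+\epsilon_l,\qquad a=\frac\rho{1-\rho}\le\frac18,
\]
with independent uniform signs $\omega_l$. The partial correlation at $e$ has modulus $a/(1+a)=\rho$. Let $\omega'$ be an independent copy of $\omega$, and let $u=a\langle\omega,\omega'\rangle/\kappa$. Then
\[
\mathbb E_0L^2=\mathbb E(1-4u)^{-n/2}\le\mathbb E\,e^{4n|u|}\le2\exp(8n^2a^2/\kappa).
\]
Hence $n\ge c\sqrt\kappa/\rho$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{basic}]
For $K$ near $M$, let $s(K)$ be the Schur complement on $\X$ in the decomposition $\X\oplus\X^\perp$. The matrix $K$ is positive semidefinite exactly when $s(K)$ is. Its kernel is the graph over $\ker s(K)$ of a small linear map that depends smoothly on $K$. The differential of $s$ at $M$ is restriction to $\X$, so $s$ is a submersion on $\Lc$. Surjectivity of a restriction map is an open condition.

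Solving $s(K)=0$ gives (a) and (c). For (b), solve $s(K)=tB$, where $t$ is small and $B$ is positive semidefinite with the given subspace as kernel.

For (d), positive semidefiniteness gives $\X_D=\ker M_{DD}$. Only the entries within $D$ contribute to forms on this space. One completes $M_{DD}$ by an identity block on any larger vertex set.

For (e), let $x\in\X$ vanish on $\partial D$. Write $x=x_1+x_2$, with $x_1$ supported in $D$ and $x_2$ supported outside $D\cup\partial D$. Then $M(x)=M(x_1)+M(x_2)$, so $x_2\in\X$. For a non-zero $u\in\X_D$, the matrix $u\odot x_2$ vanishes on the diagonal and on the edges. Freeness gives $x_2=0$. Thus $\X_D=\{x\in\X:x|_{\partial D}=0\}$.

For (f), the block of $M$ outside $S$ is positive definite. Near $M$, the Schur complement on $S$ maps $\Sp(F)$ into $\Sp(F_S)$. Its value at $M$ has kernel $\X|_S$. Its derivative in a direction $\Delta$ belongs to $\Sp(F_S)$ and takes the value $\Delta(x)$ at $x|_S$, for every $x\in\X$. So every form on $\X|_S$ is obtained.
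\end{proof}

\end{document}
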